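# Approximating Arbitrary Flows with Single-Step $f$-EBM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-EBM method trains an energy-based model through a minimax game against a variational function, with one gradient step per player. Yu et al. (2020) analyzed it near a good equilibrium and left global convergence open. We show that its global dynamics can be arbitrarily complicated, even when the task is to learn a Gaussian mean with a linear variational function that can represent the exact density ratio. Take any $f$-divergence satisfying mild smoothness, curvature and growth conditions, and any $C^1$ vector field on a closed manifold. We construct such a task whose training flow has an attracting invariant manifold carrying a $C^1$ approximation of the given dynamics, with one extra phase variable. On this attractor the objective is nearly zero, while the model is nearly singular to the data. The game has a single equilibrium, which can be made stable or unstable. The examples use a large data mean and an arbitrarily small, specially designed mismatch between the players' features. We then trace the failure to the partition function: two correction terms restore convergence on all these tasks, from every initialization and at every ratio of learning rates.

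## 1. Introduction

Energy-based models (EBMs) specify a density only up to normalization, which makes them flexible but hard to train. Contrastive divergence handles the KL divergence. To reach other $f$-divergences, Yu et al. (2020) introduced $f$-EBM. Unlike $f$-GAN (Nowozin et al., 2016), it represents the density ratio as $\exp(H+E)$, where $E$ is the energy being trained and $H$ is a variational function. The practical algorithm updates each player by a single gradient step. Yu et al. gave conditions for local exponential stability, observed convergence from random initializations when fitting a Gaussian, and deferred global convergence to future work.

There are good reasons to hope for a global theorem, at least for Gaussian means. Maximum likelihood is then a strongly convex quadratic problem, and the $f$-divergence has no spurious stationary points. With a linear variational class containing the optimal function, the inner problem has none either. The usual explanations for failed adversarial training, such as a weak discriminator or a badly parametrized model, do not apply.

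In this paper, we show that this setting already produces approximations of all flows on closed manifolds (Theorem 3). Training can have any number of attracting cycles, or an attractor on which every trajectory has a positive Lyapunov exponent. These can coexist with an exponentially stable equilibrium at the true distribution. Alternatively, the instance can be chosen so that almost no initialization converges. One instance serves all the divergences used by Yu et al., including KL. The attractors also trap stochastic updates with small step sizes.

We complement this with a positive result (Theorem 4). The optimal variational function is $\log p+\log Z_\theta$, so its dependence on the model is a single scalar. Compensating for the motion of this scalar gives global convergence on all our Gaussian instances. For general, possibly misspecified energies, it makes every bounded trajectory approach the stationary points of the $f$-divergence, provided the variational class is linear and contains $\log p$ and its constant shifts.

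## 2. Preliminaries

### 2.1 The $f$-EBM Game

Let $p$ be the data density, $q_\theta=e^{-E_\theta}/Z_\theta$ the model, and $D_f(p\|q)=\mathbb E_q[f(p/q)]$.

**Assumption 1.** The generator $f$ is $C^3$ on $(0,\infty)$, with $f''>0$ and $f''(t)+|f'''(t)|\le C(t^C+t^{-C})$ for some $C$. It is normalized by $f(1)=f'(1)=0$ and $f''(1)=1$.

We make this assumption throughout. The normalization only rescales the objective and time. It covers KL, reverse KL, squared Hellinger, Jensen–Shannon, both $\chi^2$ divergences and all $\alpha$-divergences.

Put $A(u)=f'(e^u)$ and $B(u)=f^*(f'(e^u))=e^uf'(e^u)-f(e^u)$. Then

$$A'>0,\quad B'=e^uA',\quad A(0)=B(0)=0,\quad A'(0)=B'(0)=1,\quad B''(0)-A''(0)=1. \tag{1}$$

Both functions and their first two derivatives grow at most exponentially. We use linear variational functions with a trainable bias,

$$H_{\omega,b}(x)=\log p(x)+\omega^\top\psi(x)+b. \tag{2}$$

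This is an affine class containing $\log p$, with the origin of its parameters placed there. Writing $u=H_{\omega,b}+E_\theta$, the objective and the single-step training flow of Yu et al. are

$$V=\mathbb E_p[A(u)]-\mathbb E_{q_\theta}[B(u)],\qquad \dot\theta=-\nabla_\theta V,\quad \dot\omega=\nabla_\omega V,\quad \dot b=\partial_bV. \tag{3}$$

**Definition 1 (Gaussian instance).** The data follow $p=\mathcal N(\mu,S)$ on $\mathbb R^n$, where $S=\operatorname{diag}(s_1,\dots,s_n)\succ0$. The energy is $E_\theta(x)=-\log p(x)-\theta^\top x$, so

$$q_\theta=\mathcal N(\mu+S\theta,S),\qquad \log Z_\theta=\theta^\top\mu+\tfrac12\theta^\top S\theta.$$

The feature map $\psi:\mathbb R^n\to\mathbb R^n$ is smooth, and $\psi(x)-x$ and all its derivatives are bounded.

### 2.2 Attracting Invariant Manifolds

Let $\Phi$ be a $C^1$ diffeomorphism between open subsets of $\mathbb R^k$. Let $\mathcal M$ be a closed (compact, boundaryless) $C^1$ submanifold with $\Phi(\mathcal M)=\mathcal M$. It is *normally attracting* if the following holds for some $l\ge1$ and all $z\in\mathcal M$. The map induced by the Jacobian $\nabla\Phi^l(z)$ on the quotient $\mathbb R^k/T_z\mathcal M$ has norm less than $1$, and less than $\|\nabla\Phi^l(z)v\|$ for every unit $v\in T_z\mathcal M$. This property is preserved by $C^1$ changes of coordinates.

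**Lemma 1 (Fenichel, 1971; Hirsch et al., 1977).** *A normally attracting manifold $\mathcal M$ is asymptotically stable, and is the largest invariant subset of some neighborhood. Suppose $\Phi_j\to\Phi$ in $C^1$ near $\mathcal M$. Then for large $j$ there are embeddings of $\mathcal M$, converging in $C^1$ to the inclusion, whose images are normally attracting invariant manifolds of $\Phi_j$.*

If $\Phi$ is the time-$T$ map of a flow $\Phi_t$, then $\Phi_t(\mathcal M)$ is $\Phi$-invariant and close to $\mathcal M$ for small $|t|$. Hence $\mathcal M$ is invariant and asymptotically stable for the flow too.

**Definition 2 (Simulation).** Let $X$ be a $C^1$ vector field on a smooth closed manifold $M$, with time-one map $\varphi$. A map $\Phi$ *$\varepsilon$-simulates $X$ on $\mathcal M$* if $\mathcal M$ is a normally attracting invariant manifold of $\Phi$ and some $C^1$ diffeomorphism $\iota:M\times\mathbb S^1\to\mathcal M$ satisfies

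$$\operatorname{dist}_{C^1}\big(\iota^{-1}\circ\Phi\circ\iota,\ \varphi\times\mathrm{id}\big)<\varepsilon.$$

Here $\operatorname{dist}_{C^1}$ is any fixed metric for the $C^1$ topology. By Lemma 1, an $\varepsilon$-simulation survives, on a nearby manifold, every sufficiently small $C^1$ perturbation of $\Phi$.

## 3. Construction

### 3.1 Challenges of Building a Counterexample

Gaussian instances are benign in several respects.

**Proposition 1.** *On every Gaussian instance:*

1. *The only critical point of $V(\theta,\cdot,\cdot)$ is $(0,\log Z_\theta)$. It is the global maximizer, with value $D_f(p\|q_\theta)$.*
2. *For $\theta\ne0$ we have $\theta^\top\nabla_\theta D_f(p\|q_\theta)>0$, so gradient flow on the exact divergence converges globally.*
3. *The origin is the only equilibrium of (3).*

*Proof.* See Appendix A.

Part 3 explains the circle in Definition 2. An attractor away from the origin contains no equilibrium, whereas $X$ may have zeros that survive perturbation.

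There is a further difficulty. The update must be the gradient descent-ascent field of the specific function (3), in which $f$ is prescribed and the model is Gaussian. We cannot simply write $X$ into it.

### 3.2 A Scaling Limit Independent of $f$

When $\psi(x)=x$, the plane $\{\omega=\theta,\ b=0\}$ is invariant. On it, (3) reduces to the maximum likelihood flow $\dot\theta=-S\theta$. We perturb the features and magnify a neighborhood of this plane. Given $c\in\mathbb R^n$, a trigonometric polynomial $\chi:\mathbb R^n\to\mathbb R^n$ and $\delta>0$, set

$$\mu=\mathbf 1/\delta,\qquad \psi(x)=x+\delta c+\delta^2\chi(x-\mu),\qquad \omega=\theta+\delta^2\xi,\qquad b=\delta\gamma. \tag{4}$$

The limiting system will be

$$\dot\theta=-S\theta+y\mathbf 1,\qquad \dot\xi=-S\xi+yc-\nabla P(\theta),\qquad \dot\gamma=y,\qquad y:=-(\gamma+\mathbf 1^\top\xi+c^\top\theta). \tag{5}$$

**Theorem 1.** *In the coordinates $(\theta,\xi,\gamma)$, as $\delta\to0$, the vector field (3) converges in $C^1$ on compact sets to (5) with*

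$$P(\theta)=P_\chi(\theta):=\theta^\top\mathbb E_{z\sim\mathcal N(0,S)}[\chi(z+S\theta)-\chi(z)].$$

*Moreover, $V=O(\delta^2)$ on compact sets. On any ball, every polynomial $P$ with $P(0)=0$ and $\nabla P(0)=0$ is a $C^2$ limit of functions $P_\chi$.*

*Proof.* See Appendix B.

### 3.3 Exact Realization of Scalar Equations

System (5) still looks rigid: its only nonlinearity is a gradient, and $\theta$ receives only a scalar input. Nevertheless, it contains a large class of differential equations exactly. Let $\mathrm D$ denote the time derivative.

**Definition 3.** An equation $L(\mathrm D)w=G(\mathrm Dw,\mathrm D^2w,\dots)$ is *admissible of order $2n+1$* if:

- $L$ is a real monic polynomial of degree $2n+1$ with $L(0)>0$;
- $G$ is a real polynomial without constant term, and each of its monomials contains at most $2n-1$ derivatives in total.

For example, $(\mathrm Dw)^2\,\mathrm D^3w$ contains five derivatives. We regard the equation as a flow in the variables $(w,\mathrm Dw,\dots,\mathrm D^{2n}w)$.

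**Theorem 2.** *Every admissible equation of order $2n+1$ is conjugate to (5) for some diagonal $S\succ0$, some $c$, and some polynomial $P$ with $P(0)=0$ and $\nabla P(0)=0$. The conjugacy is a polynomial diffeomorphism fixing the origin. Under it, $\theta$ is an invertible linear function of $(\mathrm Dw,\dots,\mathrm D^nw)$.*

*Proof.* See Appendix C.

## 4. Theoretical Analysis

### 4.1 Universality of Single-Step $f$-EBM

It remains to carry a multidimensional flow on one scalar signal. We do this by letting $w$ oscillate at several frequencies, with slowly varying amplitudes that follow $X$. This gives the main result.

**Theorem 3.** *Let $X$ be a $C^1$ vector field on a smooth closed manifold, let $\varepsilon>0$, and let $\mathcal F$ be a finite set of generators satisfying Assumption 1. There are a Gaussian instance with $\sup_x\|\psi(x)-x\|\le\varepsilon$ and a time $T>0$ such that, for every $f\in\mathcal F$:*

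1. *The time-$T$ map of (3) $\varepsilon$-simulates $X$ on a manifold $\mathcal M$.*
2. *Everywhere on $\mathcal M$, $\operatorname{TV}(p,q_\theta)\ge1-\varepsilon$ and $|V|\le\varepsilon$.*
3. *The unique equilibrium, where $q_\theta=p$, is locally exponentially stable.*

*There is also an instance in which part 3 is replaced by the following: the equilibrium is unstable, and the initial parameters whose trajectories converge form a Lebesgue null set.*

*Proof.* See Appendix D.

The next corollary follows by choosing $X$.

**Corollary 1.** *There are Gaussian instances in which an exponentially stable equilibrium coexists with (a) at least any prescribed number of attracting periodic orbits, or (b) an attracting manifold on which every trajectory has a positive Lyapunov exponent.*

Sampling noise need not help. Consider simultaneous updates with step sizes $\eta_k$, using the unbiased gradient estimators of Yu et al. on fresh, exact minibatches.

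**Corollary 2.** *Let $\mathcal M$ be as in Theorem 3 and let $\varepsilon'>0$. Suppose $\sum\eta_k=\infty$, $\sum\eta_k^2$ is sufficiently small, and the initialization is sufficiently close to $\mathcal M$. Then the iterates converge to $\mathcal M$ with probability at least $1-\varepsilon'$.*

Both corollaries are proved in Appendix E.

**Relation to the local theorem.** Part 3 is the conclusion of Theorem 5 of Yu et al., but we prove it directly. Their Assumption 6 requires $\mathbb E_p[\nabla_\omega H]\,\mathbb E_p[\nabla_\theta E]^\top$ to have full column rank. This matrix is an outer product, so the assumption can hold only when $\theta$ is a scalar. Our instances satisfy their realizability assumption, but neither this rank condition nor their Assumption 5, which here reads $S\succeq\mu\mu^\top$. The unstable version of Theorem 3 shows that realizability alone does not give even local convergence.

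### 4.2 Global Convergence with a Partition Function Correction

For a ratio of learning rates $\tau>0$, consider

$$\dot\theta=-\nabla_\theta V-(\partial_bV)\nabla\log Z_\theta,\qquad \dot\omega=\tau\nabla_\omega V,\qquad \dot b=\tau\,\partial_bV+\dot\theta^\top\nabla\log Z_\theta. \tag{6}$$

The corrections use only $\nabla\log Z_\theta=-\mathbb E_{q_\theta}[\nabla_\theta E_\theta]$, which $f$-EBM already estimates. They vanish when $Z_\theta$ is constant.

**Assumption 2.** The density $p$ is positive, and $H$ has the form (2), with $1$ and the coordinates of $\psi$ linearly independent as functions modulo null sets. The energy is continuous in $\theta$. The functions $V$ and $\log Z_\theta$ are finite and $C^2$, and $\nabla_{(\omega,b)}V$ may be computed under the integral sign.

This allows nonlinear, misspecified energies. Gaussian instances satisfy it.

**Theorem 4.** *Let $\tau>0$ be arbitrary.*

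1. *Under Assumption 2, along every trajectory of (6) on which $\theta$ stays bounded, $(\omega,\ b-\log Z_\theta)\to0$ exponentially and $\nabla_\theta D_f(p\|q_\theta)\to0$.*
2. *On every Gaussian instance, every trajectory of (6) converges to the origin.*

*Proof.* See Appendix F.

## 5. Related Work

The local analysis of Yu et al. (2020) builds on that of GANs by Nagarajan & Kolter (2017) and Mescheder et al. (2018). For general minimax problems, Hsieh et al. (2021) exhibit spurious attracting cycles, Letcher (2021) rules out global convergence for a broad class of methods, and Mourrat (2026) constructs cycling under a two-sided Polyak–Łojasiewicz condition. These works design the objective freely, so they do not decide what happens for a given statistical method.

The closest universality result we know is that of Andrade et al. (2021), in the tradition of Smale (1976). They show that replicator dynamics in matrix games can approximate arbitrary flows over a finite horizon. Our result concerns a prescribed zero-sum objective with a unique equilibrium, and its simulating manifold attracts an open set and persists under perturbation.

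We borrow several ideas. Realizing vector fields on invariant manifolds is an established approach for delay and parabolic equations (Hale, 1985; Poláčik, 1991). Maass et al. (2007) use linear filters with scalar feedback to simulate higher-order equations. Their feedback function is free, whereas ours must arise from a gradient, and Lemma 2 addresses that constraint. Its proof uses the symbolic calculus of Gelfand & Dickey (1975). The collapse to maximum likelihood for matched features has a static counterpart in Broniatowski (2014). Corollary 2 adapts standard results on attractors of stochastic approximation (Benaïm, 1999; Hsieh et al., 2021). The last term of (6) is thermodynamic integration (Gelman & Meng, 1998) along the training path.

## 6. Discussion and Future Work

Single-step $f$-EBM admits no general global convergence theorem, even for Gaussian means with a variational class that makes the bound exact. A near-zero objective along training also does not certify a good model. In our examples, compensating for the partition function removes the failure entirely.

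The examples are worst-case constructions. The data mean is large, the feature mismatch is designed, and we give no lower bound on the size of the basin of attraction. We analyze plain gradient updates with exact model samples. It remains open how often such attractors occur for randomly initialized networks, and whether (6) helps when combined with Adam and short-run MCMC.

## A. Proof of Proposition 1

Gaussian instances satisfy Assumption 2. Regularity follows by dominated convergence. Linear independence holds because $\omega^\top\psi$ is continuous and unbounded for $\omega\ne0$.

We first derive an identity that needs only Assumption 2. Put

$$\beta=b-\log Z_\theta,\qquad \zeta=(\omega,\beta),\qquad \Delta=\omega^\top\psi+\beta.$$

Then $u=\log(p/q_\theta)+\Delta$, and (1) gives $q_\theta B'(u)=p\,e^\Delta A'(u)$. Therefore

$$\zeta^\top\nabla_{(\omega,b)}V=-\mathbb E_p\big[A'(u)(e^\Delta-1)\Delta\big]. \tag{7}$$

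This is negative unless $\zeta=0$. For fixed $\theta$, the function $V$ thus decreases strictly along every ray from $\zeta=0$. At $\zeta=0$, the definitions of $A$ and $B$ give $V=D_f(p\|q_\theta)$. This proves part 1.

On a Gaussian instance,

$$-\nabla_\theta V=\mathbb E_p[A'(u)x]-\mathbb E_{q_\theta}[B'(u)x]+\operatorname{Cov}_{q_\theta}(B(u),x). \tag{8}$$

At $\zeta=0$ the first two terms cancel, and $u=\log Z_\theta-\theta^\top x$. Also $\nabla_\theta V=\nabla_\theta D_f$ there, because $\nabla_{(\omega,b)}V=0$. Hence $\theta^\top\nabla_\theta D_f=\operatorname{Cov}_{q_\theta}(B(u),u)$. This is positive for $\theta\ne0$, since $B$ is strictly increasing. Part 2 follows, and parts 1 and 2 imply part 3. ∎

## B. Proof of Theorem 1

Substituting (4) gives $u(\mu+z)=\delta U_\delta(z)$, where

$$U_\delta(z)=-y+\delta\rho_\delta(z),\qquad \rho_\delta(z)=\xi^\top z+\theta^\top\chi(z)+\delta\,\xi^\top c+\delta^2\xi^\top\chi(z).$$

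Define $A_\delta(U)=\delta^{-2}(A(\delta U)-\delta U)$. Then $A_\delta(0)=A_\delta'(0)=0$ and $A_\delta''(U)=A''(\delta U)$. So $A_\delta(U)\to A''(0)U^2/2$ in $C^2$ on compact sets. Moreover, $A_\delta$, $A_\delta'$ and $A_\delta''$ are $O(e^{C|U|})$ uniformly in $\delta\le1$. Define $B_\delta$ in the same way, with the analogous properties.

With $z\sim\mathcal N(0,S)$, the rescaled objective $W_\delta=V/\delta^2$ equals

$$W_\delta=\mathbb E\big[\rho_\delta(z)-\rho_\delta(z+S\theta)\big]+\mathbb E\big[A_\delta(U_\delta(z))-B_\delta(U_\delta(z+S\theta))\big].$$

On compact parameter sets, $\rho_\delta(z)$, $\rho_\delta(z+S\theta)$ and their parameter derivatives up to order two are $O(1+\|z\|)$. Dominated convergence and (1) give

$$W_\delta\longrightarrow-\xi^\top S\theta-P_\chi(\theta)-\tfrac12y^2$$

in $C^2$ on compact sets. In particular $V=O(\delta^2)$. By the chain rule, (3) becomes

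$$\dot\theta=\nabla_\xi W_\delta-\delta^2\nabla_\theta W_\delta,\qquad \dot\xi=\nabla_\theta W_\delta,\qquad \dot\gamma=\partial_\gamma W_\delta.$$

This converges in $C^1$ to (5).

For the last claim, write $P(\theta)=\theta^\top g(\theta)$ with $g(\theta)=\int_0^1\nabla P(t\theta)\,dt$, so that $g(0)=0$. Cut $g$ off smoothly outside the ball, periodize it, and truncate its Fourier series. This produces trigonometric polynomials $\tilde g$ converging to $g$ in $C^2$ on the ball. Since

$$\mathbb E\exp\!\big(\mathrm i\,k^\top S^{-1}(z+S\theta)+\tfrac12k^\top S^{-1}k\big)=e^{\mathrm ik^\top\theta},$$

each $\tilde g(\theta)$ equals $\mathbb E\chi(z+S\theta)$ for a real trigonometric polynomial $\chi$. Then $P_\chi=\theta^\top(\tilde g(\theta)-\tilde g(0))$ converges to $P$ in $C^2$. ∎

## C. Proof of Theorem 2

### C.1 An Algebraic Lemma

Consider polynomials in $\nu_0,\nu_1,\dots$, with the derivation $\mathrm D\nu_j=\nu_{j+1}$. Later $\nu_j$ will be $\mathrm D^{j+1}w$. Define

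$$\mathcal EQ=\sum_j\mathrm D^j\frac{\partial Q}{\partial\nu_j}.$$

This is the Euler–Lagrange operator without its alternating signs. Dropping the signs makes its range much larger.

**Lemma 2.** *Let $d\ge1$ and $N=j_1+\dots+j_d$. Then $\nu_{j_1}\cdots\nu_{j_d}=\mathcal EQ$ for some $Q$ that is homogeneous of degree $d+1$ and involves only the $\nu_j$ with $j\le(N+d)/2$.*

*Proof.* Define a linear map by $[\lambda_1^{j_1}\cdots\lambda_d^{j_d}]=\nu_{j_1}\cdots\nu_{j_d}$, and likewise for polynomials in $d+1$ variables. It is unchanged by permuting variables. The given monomial therefore equals $[r]$ for a symmetric homogeneous polynomial $r(\lambda_1,\dots,\lambda_d)$ of degree $N$. By the Leibniz rule, $\mathrm D$ corresponds to multiplication by $t=\lambda_1+\dots+\lambda_d$.

If $R=\sum_j\lambda_0^jR_j(\lambda_1,\dots,\lambda_d)$ is symmetric in all $d+1$ variables, then $\partial[R]/\partial\nu_j=(d+1)[R_j]$. Thus

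$$\mathcal E[R]=(d+1)\big[R(t,\lambda_1,\dots,\lambda_d)\big].$$

It suffices to find a symmetric $R$ that equals $r$ on the hyperplane $\lambda_0=t$ and has degree at most $(N+d)/2$ in each variable.

Let $e_k$ be the elementary symmetric polynomials of $\lambda_0,\dots,\lambda_d$, and $e_k'$ those of $\lambda_1,\dots,\lambda_d$. On the hyperplane, $e_1=2t$ and $e_k'=e_k-te_{k-1}'$. Hence $r$ is a linear combination of terms

$$t^ae_{k_1}\cdots e_{k_l},\qquad k_i\ge2,\qquad a+k_1+\dots+k_l=N.$$

On the hyperplane we also have $\prod_{i=0}^d(t-\lambda_i)=0$. Expanding and using $e_1=2t$ gives

$$t^{d+1}=\sum_{k=2}^{d+1}(-1)^ke_k\,t^{d+1-k}.$$

By repeated substitution we may assume $a\le d$ in every term. Then

$$a+l\le a+\frac{N-a}2\le\frac{N+d}2.$$

Replace $t$ by $e_1/2$ to obtain $R$. Each $e_k$ has degree one in each variable, so $R$ satisfies the required bound. ∎

### C.2 Reduction to One Equation

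Consider (5) with distinct $s_i>0$ and a polynomial $P$ with $\nabla P(0)=0$. Put

$$\pi(\lambda)=\prod_{i=1}^n(\lambda+s_i),\qquad \pi_i(\lambda)=\frac{\pi(\lambda)}{\lambda+s_i},\qquad \pi_c=\sum_{i=1}^nc_i\pi_i.$$

Set $s_0=0$ and $\theta_0=\gamma$, so that $\dot\theta_i=-s_i\theta_i+y$ for $0\le i\le n$. Define $r_i\neq0$ and $w$ by

$$\frac1{\lambda\pi(\lambda)}=\sum_{i=0}^n\frac{r_i}{\lambda+s_i},\qquad w=\sum_{i=0}^nr_i\theta_i.$$

Expansion at infinity shows that $\sum_ir_i(-s_i)^j$ is $0$ for $j<n$ and $1$ for $j=n$. Hence $\mathrm D^jw=\sum_ir_i(-s_i)^j\theta_i$ for $j\le n$. Thus $(w,\dots,\mathrm D^nw)$ is an invertible linear function of $(\gamma,\theta)$, and

$$\gamma=\pi(\mathrm D)w,\qquad \theta_i=\pi_i(\mathrm D)\mathrm Dw\quad(1\le i\le n),\qquad y=\pi(\mathrm D)\mathrm Dw. \tag{9}$$

The $\pi_i$ form a basis of the polynomials of degree below $n$. So $\theta$ is an invertible linear function of $\nu_0,\dots,\nu_{n-1}$, where $\nu_j=\mathrm D^{j+1}w$.

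The quantities $\sigma_j=\sum_{i=1}^n(-s_i)^j\xi_i$, for $0\le j<n$, are linear coordinates for $\xi$. By (5), $\dot\gamma$, $\dot\theta$ and $\dot\sigma_j-\sigma_{j+1}$ are polynomials in $(\gamma,\theta,\sigma_0)$. Induction gives

$$\mathrm D^{n+1+j}w=-\sigma_j+\text{a polynomial in }(\gamma,\theta,\sigma_0,\dots,\sigma_{j-1}),\qquad 0\le j<n.$$

By this triangular structure, $(\theta,\xi,\gamma)\mapsto(w,\dots,\mathrm D^{2n}w)$ is a polynomial diffeomorphism. It fixes the origin.

Now apply $\pi(\mathrm D)$ to $y+\gamma+c^\top\theta+\sum_i\xi_i=0$. Using (9) and $(\mathrm D+s_i)\xi_i=c_iy-\partial_iP$, we obtain

$$L_0(\mathrm D)w=\sum_{i=1}^n\pi_i(\mathrm D)\,\partial_iP(\theta),\qquad L_0=(\lambda+1)\pi^2+2\lambda\pi_c\pi.$$

Write $P(\theta)=Q(\nu_0,\dots,\nu_{n-1})$. By (9) and the chain rule, the right side is $\mathcal EQ$. So (5) is conjugate to $L_0(\mathrm D)w=\mathcal EQ$.

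### C.3 Matching a Given Equation

The polynomial $L_0$ is monic of degree $2n+1$. Its constant term is $\prod s_i^2$, and its coefficient of $\lambda^{2n}$ is $1+2\sum s_i+2\sum c_i$.

Given an admissible pair $(L,G)$, choose distinct $s_i>0$, and then $c$, so that these two coefficients agree with those of $L$. Then $L_0-L=\lambda K(\lambda)$ with $\deg K\le2n-2$. Every monomial of $G+K(\mathrm D)\nu_0$ has $d\ge1$ and $N+d\le2n-1$. Lemma 2 therefore supplies $Q(\nu_0,\dots,\nu_{n-1})$, with no constant or linear terms, such that

$$\mathcal EQ=G+K(\mathrm D)\nu_0.$$

With this choice, $L_0(\mathrm D)w=\mathcal EQ$ is exactly $L(\mathrm D)w=G$. ∎

## D. Proof of Theorem 3

Let $\varsigma=-1$ for the stable version and $\varsigma=+1$ for the unstable version. Say that a fixed point has *type $\varsigma$* if it is hyperbolic, and is attracting exactly when $\varsigma=-1$. This is an open condition on the Jacobian.

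### D.1 A Polynomial Field with Rotational Symmetry

Let the circle act on $\mathbb C^m$ by $R_ta=(e^{\mathrm ijt}a_j)_{j=1}^m$. Put $\Sigma=(0,\infty)\times\mathbb C^{m-1}$. The map $(z,t)\mapsto R_tz$ identifies $\Sigma\times\mathbb S^1$ with $\{a_1\neq0\}$.

For large $m$, Whitney's theorem embeds $M$ in $\Sigma$. Let $\Pi$ be the nearest-point projection onto $M$, and extend $X$ to a neighborhood by

$$\tilde X(z)=X(\Pi z)-\kappa_0(z-\Pi z).$$

Normal vectors contract at rate $\kappa_0-O(1)$, while the tangential dynamics do not depend on $\kappa_0$. For large $\kappa_0$, the manifold $M\times\mathbb S^1$ is therefore normally attracting for the time-one map of $(\tilde X,0)$. The restriction of that map is $\varphi\times\mathrm{id}$.

Using rotation-invariant cutoffs, construct a rotation-equivariant $C^1$ field on $\mathbb C^m$ that equals $(\tilde X,0)$ near $M\times\mathbb S^1$ and $\varsigma a$ near $0$. Approximate it in $C^1$, on a large centered ball, by a field polynomial in the real coordinates. Averaging over the circle action does not increase the error. We obtain a polynomial field $Y$, of degree at most some $d\ge2$, with

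$$Y_j(R_ta)=e^{\mathrm ijt}Y_j(a). \tag{10}$$

In particular $Y(0)=0$. If the approximation is close enough, Lemma 1 shows that the time-one map $\Phi_Y$ $\varepsilon$-simulates $X$ on a manifold $\mathcal M_0\subset\mathbb C^m\setminus\{0\}$. The origin then has type $\varsigma$.

### D.2 Encoding the Field in One Signal

We use the following form of the averaging principle (see Sanders et al., 2007).

**Lemma 3.** *Let $v$ be a smooth vector field and $J$ a matrix with $e^{2\pi J}=I$. Put $v_t(a)=e^{-tJ}v(e^{tJ}a)$ and $\bar v=\frac1{2\pi}\int_0^{2\pi}v_t\,dt$. As $T\to\infty$ in $2\pi\mathbb N$, the time-$T$ map of $\dot a=Ja+v(a)/T$ converges to the time-one map of $\bar v$, in $C^1$ on compact subsets of the latter's domain.*

*Proof.* The curve $\alpha(s)=e^{-sTJ}a(sT)$ solves $\alpha'=v_{sT}(\alpha)$, and $\alpha(1)=a(T)$. The function $h_t=\int_0^t(v_{t'}-\bar v)\,dt'$ is $2\pi$-periodic in $t$ and vanishes at $t=0$. So the substitution $\alpha=\tilde\alpha+h_{sT}(\tilde\alpha)/T$ is the identity at $s=0$ and $s=1$. It gives

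$$\big(I+\nabla h_{sT}/T\big)\tilde\alpha'=\bar v(\tilde\alpha)+v_{sT}\big(\tilde\alpha+h_{sT}/T\big)-v_{sT}(\tilde\alpha).$$

Thus $\tilde\alpha'=\bar v(\tilde\alpha)+O(1/T)$, where the error is measured in spatial $C^1$ norm on compact sets, uniformly in $s$. Apply Grönwall's inequality to this equation and its variational equation. ∎

Set $n=md+1$, and define

$$\Lambda(\lambda)=\prod_{j=-n}^n(\lambda-\mathrm ij),\qquad \Lambda_j(\lambda)=\frac{\Lambda(\lambda)}{\lambda-\mathrm ij},\qquad k_j=\frac1{\Lambda'(\mathrm ij)}.$$

The numbers $k_j=k_{-j}$ are real and nonzero. Put $a_j=k_j\Lambda_j(\mathrm D)w$, so that $a_{-j}=\bar a_j$. By Lagrange interpolation, $\mathrm D^lw=\sum_j(\mathrm ij)^la_j$ for $l\le2n$. Hence the $a_j$ are coordinates on the state space. In them, an equation $\Lambda(\mathrm D)w=F/T$ reads

$$\dot a_j=\mathrm ij\,a_j+k_jF/T. \tag{11}$$

Let $\mathcal I=\{0\}\cup\{j:m<|j|\le n\}$, and identify $\mathbb C^m$ with the subspace where $a_j=0$ for all $j\in\mathcal I$. On this subspace, $\mathrm Dw,\dots,\mathrm D^{2m}w$ are real linear coordinates, by the Vandermonde determinant. Let $G$ be the polynomial in these $2m$ derivatives that agrees on $\mathbb C^m$ with $\sum_{j=1}^m2\operatorname{Re}Y_j/k_j$. For $\kappa>0$, consider

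$$\Big(\Lambda+\frac\kappa T\sum_{j\in\mathcal I}\Lambda_j\Big)(\mathrm D)\,w=\frac GT. \tag{12}$$

The polynomial on the left is real and monic, with constant term $\kappa(n!)^2/T>0$. Also $G(0)=0$, and each monomial of $G$ contains at most $2md\le2n-1$ derivatives. So (12) is admissible.

Equation (12) is (11) with $F=G-\kappa\sum_{j\in\mathcal I}a_j/k_j$. Its averaged field is $\bar v=\bar v_G-\kappa\Pi_{\mathcal I}$, where $\bar v_G$ does not depend on $\kappa$ and $\Pi_{\mathcal I}$ projects onto the coordinates in $\mathcal I$. For $a\in\mathbb C^m$, (10) gives

$$G(R_ta)=\sum_{j=1}^m\frac{e^{\mathrm ijt}Y_j(a)+e^{-\mathrm ijt}\overline{Y_j(a)}}{k_j}.$$

Taking Fourier coefficients shows that $\bar v$ is tangent to $\mathbb C^m$ and equals $Y$ there. On compact subsets of $\mathbb C^m$, its Jacobian is

$$\begin{pmatrix}\nabla Y&O(1)\\0&-\kappa I+O(1)\end{pmatrix}.$$

For fixed $l$, variation of constants shows that the Jacobian of the time-$l$ map of $\bar v$ tends to $\operatorname{diag}(\nabla\Phi_Y^l,0)$ as $\kappa\to\infty$, uniformly on $\mathcal M_0\cup\{0\}$. Fix $\kappa$ so large that $\mathcal M_0$ is normally attracting in the full space and the origin has type $\varsigma$.

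By Lemmas 3 and 1, for large $T\in2\pi\mathbb N$ the time-$T$ map of (12) $\varepsilon$-simulates $X$ on a manifold close to $\mathcal M_0$. The origin is still fixed, with type $\varsigma$. The vector $(\mathrm Dw,\dots,\mathrm D^{2m}w)$ does not vanish on this manifold, because it does not vanish on $\mathcal M_0$. Fix such a $T$.

### D.3 Returning to $f$-EBM

Theorem 2 transfers this simulation to a system (5). Since $2m\le n$, the vector $\theta$ does not vanish on the simulating manifold.

Multiplying solutions by $\varrho>0$ gives solutions of (5) with $P$ replaced by $\varrho^2P(\cdot/\varrho)$. Also $\operatorname{TV}(p,q_\theta)$ depends only on $\theta^\top S\theta$, and tends to $1$ as that quantity grows. By compactness, we can choose $\varrho$ so that $\operatorname{TV}(p,q_\theta)>1-\varepsilon$ on the whole manifold.

Take a ball whose interior contains all trajectories, up to time $T$, that start in a small compact neighborhood of the manifold and the origin. Apply Theorem 1 on this ball, choosing first $\chi$ and then $\delta$. This makes the field (3) arbitrarily $C^1$-close to (5), simultaneously for all $f\in\mathcal F$. The time-$T$ maps are then $C^1$-close on that neighborhood.

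Lemma 1 gives part 1, and the bound on total variation survives on the nearby manifold. Since $V=O(\delta^2)$ there and $\sup_x\|\psi(x)-x\|=O(\delta)$, the other bounds hold for small $\delta$.

Finally, the origin is the unique equilibrium of (3), and it has type $\varsigma$. For $\varsigma=-1$, the Jacobian of (3) at the origin is Hurwitz, which gives part 3. For $\varsigma=+1$, the stable manifold of the origin has positive codimension and is a null set. Any convergent trajectory tends to an equilibrium, so it lies in that manifold. ∎

## E. Proofs of Corollaries 1 and 2

**Corollary 1.** For (a), let $M$ be a finite set. Then $\mathcal M$ is a union of attracting invariant circles. They contain no equilibrium, so they are periodic orbits.

For (b), let $X$ generate the suspension flow of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. In a suitable metric, the derivative of $\varphi\times\mathrm{id}$ expands an invariant line bundle by $(3+\sqrt5)/2$ and does not expand an invariant complement. Split tangent vectors accordingly as $v=v_1+v_2$. Every sufficiently $C^1$-close map preserves the cones $\{\|v_2\|\le\|v_1\|\}$ and at least doubles $\|v_1\|$ inside them. For small $\varepsilon$, every trajectory on $\mathcal M$ therefore has a Lyapunov exponent of at least $(\log2)/T$. ∎

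**Corollary 2.** Let $v$ be the field (3). By the converse Lyapunov theorem (Wilson, 1969), the basin of the compact asymptotically stable set $\mathcal M$ carries a smooth proper function $U\ge0$. It vanishes exactly on $\mathcal M$, and $g:=-\nabla U^\top v>0$ elsewhere in the basin. Flatten $U$ above level $1$ and extend it by a constant. Then $U$ has bounded Hessian on the whole parameter space, and $K=\{U\le1\}$ is unchanged and compact.

The gradient estimators have bounded second moments on $K$, by Assumption 1 and Gaussian tails. So while the iterate $z_k$ lies in $K$,

$$\mathbb E[U(z_{k+1})\mid z_k]\le U(z_k)-\eta_kg(z_k)+C\eta_k^2.$$

Hence $U(z_k)+C\sum_{j\ge k}\eta_j^2$, stopped on leaving $K$, is a nonnegative supermartingale. The probability of ever leaving $K$ is at most $U(z_0)+C\sum_j\eta_j^2$, which can be made smaller than $\varepsilon'$.

Almost surely on the complementary event, $U(z_k)$ converges and $\sum\eta_kg(z_k)<\infty$. Since $\sum\eta_k=\infty$, we have $\liminf g(z_k)=0$. The limit of $U(z_k)$ is therefore zero. ∎

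## F. Proof of Theorem 4

Use $\zeta=(\omega,\beta)$ from Appendix A, and put $\tilde V(\theta,\zeta)=V(\theta,\omega,\beta+\log Z_\theta)$. Then (6) becomes

$$\dot\theta=-\nabla_\theta\tilde V,\qquad \dot\zeta=\tau\nabla_\zeta\tilde V.$$

By (7), $\|\zeta\|$ is nonincreasing along every trajectory.

**Part 1.** If $\theta$ stays bounded, the trajectory stays in a compact set and exists for all time. Write $\zeta=r\hat\zeta$ with $\|\hat\zeta\|=1$, and correspondingly $\Delta=r\hat\Delta$. The expectation in (7) equals $r^2$ times

$$\mathbb E_p\Big[A'(u)\,\hat\Delta^2\int_0^1e^{sr\hat\Delta}\,ds\Big].$$

This is positive, including at $r=0$. By Fatou's lemma it is lower semicontinuous in $(\theta,r,\hat\zeta)$. It is therefore bounded away from zero on compact sets, and $\zeta\to0$ exponentially.

Let $\mathcal D(\theta)=D_f(p\|q_\theta)=\tilde V(\theta,0)$. Since $\tilde V$ is $C^2$, we have $\dot\theta=-\nabla\mathcal D+O(\|\zeta\|)$. Thus

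$$\frac d{dt}\mathcal D(\theta)\le-\tfrac12\|\nabla\mathcal D\|^2+O(\|\zeta\|^2).$$

As $\mathcal D\ge0$, the function $\|\nabla\mathcal D(\theta_t)\|^2$ is integrable in time. It is also Lipschitz in $t$, so it tends to zero.

**Part 2.** We show that $\theta$ is bounded. Let $\bar A=\mathbb E_pA'(u)>0$ and $\bar B=\mathbb E_{q_\theta}B'(u)>0$, so that $\dot\beta=\tau(\bar A-\bar B)$. The constants below depend on the instance, $\tau$ and the initial value of $\|\zeta\|$, but not on $\theta$.

Because $\psi(x)-x$ is bounded, the first two terms of (8) sum to $\dot\omega/\tau+O(\bar A+\bar B)$. Gaussian integration by parts gives

$$\operatorname{Cov}_{q_\theta}(B(u),x)=S\,\mathbb E_{q_\theta}[B'(u)\nabla_xu]=-\bar BS\theta+O(\bar B).$$

The correction to $\dot\theta$ in (6) is $-(\bar A-\bar B)(\mu+S\theta)$. Adding these contributions, $\vartheta=\theta-\omega/\tau$ satisfies

$$\|\dot\vartheta+\bar AS\vartheta\|\le C(\bar A+\bar B)=C(2\bar A-\dot\beta/\tau).$$

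With $s_{\min}=\min_is_i$, it follows for $\vartheta\ne0$ that

$$\frac d{dt}\Big(\|\vartheta\|+\frac{C\beta}\tau\Big)\le\bar A\,\big(2C-s_{\min}\|\vartheta\|\big).$$

The right side is negative whenever $\|\vartheta\|>2C/s_{\min}$. Since $\beta$ and $\omega$ are bounded, so are $\vartheta$ and $\theta$.

Part 1 now applies. By Proposition 1, the only zero of $\nabla\mathcal D$ is the origin, so $\theta\to0$. Finally, $\omega\to0$ and $b=\beta+\log Z_\theta\to0$. ∎
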